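\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ginc}{\gamma_{\mathrm{inc}}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}

\title{Simplifying the Convergence Proof for Model Based Derivative Free Optimization with Direct Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the TR-DS method of Li and Kannan, which alternates between a derivative-free trust region scheme and direct search. Their main theorem states that the gradients at the iterates tend to zero. We derive it from a single invariant, $\|\nabla f(\bx_k)\|\le K\Delta_k$, where $\Delta_k$ is the trust region radius. The invariant holds at every iteration, whether or not the model is accurate, and is proved by induction. Since the radius tends to zero, the theorem follows. The proof needs no preliminary $\liminf$ result, no argument by contradiction, and no separate case for finitely many successful iterations. It also shows that the gradient norms are square-summable once the iterations that only repair the model are left out.
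\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) seeks to minimize a function from its values alone. Trust region (TR) methods fit a local model to these values and minimize it over a ball~\cite{CSVbook}. Direct search (DS) methods compare values on a mesh around the current point~\cite{MADS}. Li and Kannan~\cite{LK} combine the two by calling DS after a TR step fails. Their main result~\cite[Theorem~4.6]{LK} is that this TR-DS method satisfies $\|\nabla f(\bx_k)\|\to0$.

Their proof follows the route of Conn, Scheinberg and Vicente~\cite{CSV,CSVbook}. One treats runs with finitely many successful iterations, proves $\Delta_k\to0$, and deduces $\liminf\|\nabla f(\bx_k)\|=0$. One then assumes that the limit fails, extracts two interlaced subsequences with large and small gradients, and bounds the distance between them by the decrease in $f$. Hough and Roberts~\cite[Section~3.1]{HR} give a compact version of this route. Recent deterministic and stochastic analyses also pass from $\liminf$ to $\lim$ in this way~\cite{RB,DSC}.

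A shorter route is known for search-based methods. Kungurtsev, Rinaldi and Zeffiro~\cite[Section~3.3]{KRZ} compare each successful iterate with the next unsuccessful one. Dzahini, Rinaldi, Royer and Zeffiro~\cite{DRRZ} show that expanding the step size after successes suffices for the whole gradient sequence to vanish. These are the works closest to ours, and the use of expansion to obtain the full limit is due to them.

\paragraph{Key Motivation:}
TR analyses usually bound the radius from below by a multiple of the \emph{smallest gradient norm seen so far}; see~\cite[Lemma~3.6]{HR}, \cite[Lemma~2.5]{CSS} and~\cite[(1.4)]{RB}. Such a bound can only give a $\liminf$. However, a successful step adds at most $L\Delta_k$ to the gradient norm, where $L$ is a Lipschitz constant of $\nabla f$, while it multiplies the radius by $\ginc>1$. It therefore preserves $\|\nabla f(\bx_k)\|\le K\Delta_k$ as soon as $K+L\le\ginc K$. So the running minimum can be replaced by the \emph{current} gradient norm, and the rest of the classical proof becomes unnecessary.

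\paragraph{Contributions:}
\begin{itemize}
\item We prove the theorem of~\cite{LK} from two short lemmas, without using any outside result. The first, $\Delta_k\to0$, relies on a potential function familiar from stochastic DFO~\cite{LB,CMS}. The second is the invariant above, which we have not seen stated for these methods. The estimates for single TR steps inside both proofs are classical~\cite{CSV}.
\item The same two lemmas give square-summability of the gradient norms.
\item The proof in~\cite{LK} uses that the criticality step never enlarges the radius, which the printed pseudocode does not enforce. We state this requirement explicitly, and show by an example that the theorem is false without it.
\end{itemize}

Table~\ref{tab:compare} sets the arguments side by side.

\begin{table}[h]
\centering
\caption{What remains to be done once $\Delta_k\to0$ is known.}
\label{tab:compare}
\small
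\begin{tabular}{p{2.2cm}|p{2cm}|p{9.3cm}}
\hline
\textbf{Analysis} & \textbf{Method} & \textbf{Remaining steps}\\
\hline
\cite{CSV,HR,LK} & TR, TR-DS & Bound the gradient at failed steps; treat finitely many successes; prove the $\liminf$; exclude oscillation using two subsequences.\\
\hline
\cite{KRZ} & DS & Bound the gradient at failed steps; from any other iterate, find the next failed step and bound the distance to it.\\
\hline
\textbf{This paper} & TR-DS & Bound the gradient at every step, by induction.\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:setup} fixes the definitions and Section~\ref{sec:alg} states the method. Section~\ref{sec:conv} contains the proof. Section~\ref{sec:eval} examines the assumptions, and Section~\ref{sec:concl} closes with some open questions.

\section{Problem setup and basic definitions}\label{sec:setup}

The problem is to minimize $f:\mathbb{R}^n\to\mathbb{R}$ without evaluating $\nabla f$. Norms are Euclidean, and $\mathcal{B}(\bx,\Delta)$ is the closed ball with center $\bx$ and radius $\Delta$.

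\subsection{Trust Region Methods}

Iteration $k$ starts with a point $\bx_k$, a radius $\Delta_k>0$ and a model
\[
m_k(\bx_k+\bs)=m_k(\bx_k)+\bg_k^T\bs+\tfrac12\bs^TH_k\bs .
\]
For a trial step $\bs_k$ with $\|\bs_k\|\le\Delta_k$, the predicted decrease and the acceptance ratio are
\[
p_k=m_k(\bx_k)-m_k(\bx_k+\bs_k),\qquad
\rho_k=\frac{f(\bx_k)-f(\bx_k+\bs_k)}{p_k}.
\]

\begin{definition}\label{def:fl}
Fix $\kappa_{ef},\kappa_{eg}>0$. A model $m$ is \textbf{fully linear} on $\mathcal{B}(\bx,\Delta)$ if
\[
\|\nabla f(\bx)-\nabla m(\bx)\|\le\kappa_{eg}\Delta
\qquad\text{and}\qquad
|f-m|\le\kappa_{ef}\Delta^2\ \text{ on }\mathcal{B}(\bx,\Delta).
\]
\end{definition}

The definition in~\cite{CSVbook,LK} asks for the gradient bound on the whole ball; we need it only at the center. We call a model \emph{certified} on a ball if it passes the algorithm's test for full linearity there. In~\cite{LK} the test is $\Lambda$-poisedness of the interpolation set.

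\subsection{Direct Search}

A DS phase starts from a point and a mesh size. It takes a bounded number of search and poll steps, and returns a point whose value is no larger than the starting value. The choice of directions plays no role below.

\section{Algorithm}\label{sec:alg}

We restate Algorithms~1--3 of~\cite{LK}. The parameters satisfy
\[
0<\eta_0\le\eta_1<1,\quad 0<\gdec<1<\ginc,\quad 0<\omega<1,\quad
0<\beta<\mu,\quad \epsilon_{\mathrm{low}}>0,\quad 0<\Delta_0\le\Delta_{\max}.
\]
The result is asymptotic, so the stopping tests are switched off. Iteration $k$ performs either Step~1, or Step~2 followed possibly by Step~3.

\begin{itemize}
\item Step 1: \textbf{Criticality.} This step is taken if $\|\bg_k\|<\min\{\epsilon_{\mathrm{low}},\Delta_k/\mu\}$. For $r=\Delta_k,\omega\Delta_k,\omega^2\Delta_k,\dots$, build a fully linear model on $\mathcal{B}(\bx_k,r)$, until its gradient $\bg$ at $\bx_k$ satisfies $r\le\mu\|\bg\|$. Call the last radius $r_k$ and the last model $m_{k+1}$. Set $\bx_{k+1}=\bx_k$ and
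\begin{equation}\label{eq:crit}
\Delta_{k+1}=\min\bigl\{\Delta_k,\ \gdec\max\{r_k,\beta\|\bg_{k+1}\|\}\bigr\}.
\end{equation}

\item Step 2: \textbf{TR Phase.} Otherwise, compute $\bs_k$ and $\rho_k$. There are four outcomes.
\begin{itemize}
\item \textbf{Successful} ($k\in\mathcal{S}$): $\rho_k\ge\eta_1$.\\
Set $\bx_{k+1}=\bx_k+\bs_k$ and $\Delta_{k+1}=\min\{\ginc\Delta_k,\Delta_{\max}\}$.
\item \textbf{Acceptable} ($k\in\mathcal{A}$): $\eta_0\le\rho_k<\eta_1$ and $m_k$ is certified on $\mathcal{B}(\bx_k,\Delta_k)$.\\
Set $\bx_{k+1}=\bx_k+\bs_k$ and $\Delta_{k+1}=\gdec\Delta_k$.
\item \textbf{Unsuccessful} ($k\in\mathcal{U}$): $\rho_k<\eta_0$ and $m_k$ is certified on $\mathcal{B}(\bx_k,\Delta_k)$.\\
Set $\bx_{k+1}=\bx_k$ and $\Delta_{k+1}=\gdec\Delta_k$.
\item \textbf{Model-improving}: $\rho_k<\eta_1$ and $m_k$ is not certified.\\
Keep the point and the radius, and improve the model.
\end{itemize}

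\item Step 3: \textbf{DS Phase.} If $k\in\mathcal{U}$ and the budget of switches is not exhausted, run DS from $\bx_k$ with mesh size $\Delta_{k+1}$. Its output replaces $\bx_{k+1}$.
\end{itemize}

How the model is updated after an iteration in $\mathcal{S}\cup\mathcal{A}\cup\mathcal{U}$ does not matter for the proof.

\paragraph{The Criticality Step:}
We give this step its own index, as the analysis in~\cite{LK} does. This is only a relabeling. Indeed, \eqref{eq:crit} gives $\Delta_{k+1}\le\mu\|\bg_{k+1}\|$, so the next iteration performs Step~2.

If the loop in Step~1 never ends, then $\|\nabla f(\bx_k)\|\le(\kappa_{eg}+1/\mu)r$ for arbitrarily small $r$, and the method has reached a stationary point. From now on we consider runs with infinitely many iterations.

The minimum with $\Delta_k$ in~\eqref{eq:crit} expresses the rule that only successful iterations can enlarge the radius. The method of~\cite{CSV} has such a cap. The pseudocode of~\cite{LK} omits it, but the proof of~\cite[Lemma~4.3]{LK} invokes the rule. Every run of that pseudocode which obeys the rule is a run of the method above. Section~\ref{sec:example} shows that the other runs need not converge to stationarity.

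\section{Convergence analysis}\label{sec:conv}

\subsection{Preliminaries and Assumptions}

The first two assumptions are those of~\cite{LK}, except that $\Omega$ may be unbounded.

\begin{assumption}[Smoothness]\label{ass:smooth}
The iterates lie in a set $\Omega$ on which $f$ is continuously differentiable, $f\ge f_{\mathrm{low}}$, and $\nabla f$ is $L$-Lipschitz. There is $\kappa_{\mathrm{bhm}}>0$ with $\|H_k\|\le\kappa_{\mathrm{bhm}}$ for all $k$.
\end{assumption}

\begin{assumption}[Cauchy Decrease]\label{ass:cauchy}
Every trial step satisfies $p_k\ge\frac12\|\bg_k\|\min\{\Delta_k,\|\bg_k\|/\|H_k\|\}$, the quotient being $+\infty$ when $H_k=0$.
\end{assumption}

The third collects the properties of the subroutines that~\cite{LK} uses in the course of its proofs.

\begin{assumption}[Subroutines]\label{ass:sub}
\leavevmode
\begin{itemize}
\item[(a)] Certified models and the models built in Step~1 are fully linear, with constants independent of $k$.
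\item[(b)] Model improvement ends: each model-improving iteration is eventually followed by an iteration in $\mathcal{S}\cup\mathcal{A}\cup\mathcal{U}$.
\item[(c)] There is $\zeta\ge1$ with $\|\bx_{k+1}-\bx_k\|\le\zeta\Delta_k$ for all but finitely many $k\in\mathcal{U}$.
\end{itemize}
\end{assumption}

Part~(a) is used throughout~\cite[Section~4]{LK}, part~(b) in the proof of Lemma~4.2 there, and part~(c) in the proofs of Lemmas~4.3 and~4.4. Part~(c) is automatic when the budget of switches is finite. Section~\ref{sec:ds} shows that the limit holds even without it.

Write $G_k=\|\nabla f(\bx_k)\|$ and $\mathcal{R}=\mathcal{S}\cup\mathcal{A}\cup\mathcal{U}$. The set $\mathcal{R}$ is infinite, by part~(b) and because Step~1 is never taken twice in a row. Put
\[
a=\min\Bigl\{\frac{\epsilon_{\mathrm{low}}}{\Delta_{\max}},\frac1\mu,\kappa_{\mathrm{bhm}}\Bigr\},
\qquad b=\frac{a}{2\kappa_{\mathrm{bhm}}}.
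\]
Whenever Step~2 is taken, $\|\bg_k\|\ge\min\{\epsilon_{\mathrm{low}},\Delta_k/\mu\}\ge a\Delta_k$. The minimum in Assumption~\ref{ass:cauchy} is then at least $2b\Delta_k$, so
\begin{equation}\label{eq:pred}
p_k\ \ge\ b\|\bg_k\|\Delta_k\ \ge\ ab\Delta_k^2\ >\ 0 .
\end{equation}

\subsection{The Radius and the Gradient}

\begin{lemma}\label{lem:radius}
Under Assumptions~\ref{ass:smooth}, \ref{ass:cauchy} and~\ref{ass:sub}(b), we have $\sum_{k\in\mathcal{R}}\Delta_k^2<\infty$ and $\Delta_k\to0$.
\end{lemma}

\begin{proof}
Let $V_k=f(\bx_k)+\nu\Delta_k^2$ with $\nu=\eta_1ab/\ginc^2$.
\begin{itemize}
\item If $k\in\mathcal{S}$, then by~\eqref{eq:pred} $f$ falls by at least $\eta_1ab\Delta_k^2\ge\nu\Delta_{k+1}^2$. Hence $V_k-V_{k+1}\ge\nu\Delta_k^2$.
\item If $k\in\mathcal{A}\cup\mathcal{U}$, then $f$ does not increase. Hence $V_k-V_{k+1}\ge\nu(1-\gdec^2)\Delta_k^2$.
\item If $k\notin\mathcal{R}$, then $\bx_{k+1}=\bx_k$ and $\Delta_{k+1}\le\Delta_k$. Hence $V_k-V_{k+1}\ge0$.
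\end{itemize}
Summing gives $\nu(1-\gdec^2)\sum_{k\in\mathcal{R}}\Delta_k^2\le V_0-f_{\mathrm{low}}$. For large $k$, let $i$ be the last index of $\mathcal{R}$ before $k$. Then $\Delta_k\le\ginc\Delta_i$, and $i\to\infty$ with $k$ because $\mathcal{R}$ is infinite. Thus $\Delta_k\to0$.
\end{proof}

\begin{lemma}\label{lem:inv}
Under Assumptions~\ref{ass:smooth}--\ref{ass:sub}, there is a constant $K$ such that $G_k\le K\Delta_k$ for all $k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:radius} and Assumption~\ref{ass:sub}(c), there is $k_0$ such that $\ginc\Delta_k\le\Delta_{\max}$ and $\|\bx_{k+1}-\bx_k\|\le\zeta\Delta_k$ for all $k\ge k_0$. Set
\[
C=\kappa_{eg}+\max\Bigl\{\frac{2\kappa_{ef}}{(1-\eta_1)b},\frac1\beta\Bigr\},
\qquad
K=\max\Bigl\{\frac{L}{\ginc-1},\ \frac{C+\zeta L}{\gdec},\ \max_{k\le k_0}\frac{G_k}{\Delta_k}\Bigr\}.
\]
The claim holds for $k\le k_0$. Assume it for some $k\ge k_0$. If iteration $k$ changes neither the point nor the radius, it holds for $k+1$. Three cases remain.
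\begin{itemize}
\item \textbf{Successful step.} Since $\|\bs_k\|\le\Delta_k$,
\[
G_{k+1}\le G_k+L\Delta_k\le(K+L)\Delta_k\le K\ginc\Delta_k=K\Delta_{k+1}.
\]

\item \textbf{Acceptable or unsuccessful step.} Here $\rho_k<\eta_1$ and $m_k$ is fully linear. By~\eqref{eq:pred},
\[
(1-\eta_1)b\|\bg_k\|\Delta_k\le(1-\rho_k)p_k
=(f-m_k)(\bx_k+\bs_k)-(f-m_k)(\bx_k)\le2\kappa_{ef}\Delta_k^2 .
\]
Therefore
\begin{equation}\label{eq:fail}
G_k\le\kappa_{eg}\Delta_k+\|\bg_k\|\le C\Delta_k ,
\end{equation}
and $G_{k+1}\le(C+\zeta L)\Delta_k\le K\gdec\Delta_k=K\Delta_{k+1}$.

\item \textbf{Criticality step that reduces the radius.} By~\eqref{eq:crit}, both $r_k$ and $\beta\|\bg_{k+1}\|$ are at most $\Delta_{k+1}/\gdec$. As $m_{k+1}$ is fully linear on $\mathcal{B}(\bx_{k+1},r_k)$,
\begin{equation}\label{eq:critbound}
G_{k+1}\le\kappa_{eg}r_k+\|\bg_{k+1}\|\le C\Delta_{k+1}/\gdec ,
\end{equation}
which is at most $K\Delta_{k+1}$. \qedhere
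\end{itemize}
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:smooth}--\ref{ass:sub},
\[
\lim_{k\to\infty}\|\nabla f(\bx_k)\|=0
\qquad\text{and}\qquad
\sum_{k\in\mathcal{R}}\|\nabla f(\bx_k)\|^2<\infty .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:inv} gives $\|\nabla f(\bx_k)\|\le K\Delta_k$. Both claims now follow from Lemma~\ref{lem:radius}.
\end{proof}

The first claim is~\cite[Theorem~4.6]{LK}. The second implies that, over the entire run, only $O(\epsilon^{-2})$ iterations in $\mathcal{R}$ have $G_k\ge\epsilon$. As defined, $K$ depends on the run through $k_0$. If $\Omega$ is bounded and the bound in Assumption~\ref{ass:sub}(c) has no exceptions, this dependence can be removed. Take $k_0=0$ and require also $K\ge\sup_\Omega\|\nabla f\|/\Delta_{\max}$, which covers the successful steps with $\Delta_{k+1}=\Delta_{\max}$.

\section{Evaluation of the assumptions}\label{sec:eval}

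Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Unrestricted Direct Search}\label{sec:ds}

If DS may jump arbitrarily far infinitely often, the induction no longer applies. The limit still follows from the same estimates, by looking ahead to the next reduction of the radius as in~\cite{KRZ}.

\begin{proposition}
The conclusion $\|\nabla f(\bx_k)\|\to0$ holds without Assumption~\ref{ass:sub}(c).
\end{proposition}

\begin{proof}
Lemma~\ref{lem:radius} and the bounds~\eqref{eq:fail} and~\eqref{eq:critbound} use neither that assumption nor the induction hypothesis. Let $k$ be so large that $\ginc\Delta_i\le\Delta_{\max}$ for all $i\ge k$. Since $\Delta_i\to0$, there is a first $j\ge k$ with $\Delta_{j+1}<\Delta_j$. By~\eqref{eq:fail}, or by~\eqref{eq:critbound} with $G_j=G_{j+1}$, we have $G_j\le C\Delta_j/\gdec$.

Each iteration $i$ with $k\le i<j$ is successful or leaves the point and radius unchanged. In both cases $\|\bx_{i+1}-\bx_i\|\le(\Delta_{i+1}-\Delta_i)/(\ginc-1)$. Summing over $i$ gives
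\[
G_k\le G_j+L\|\bx_j-\bx_k\|\le\Bigl(\frac{C}{\gdec}+\frac{L}{\ginc-1}\Bigr)\Delta_j ,
\]
which tends to zero as $k\to\infty$.
\end{proof}

\subsection{A Cycling Example}\label{sec:example}

We show that neither the cap in~\eqref{eq:crit} nor Assumption~\ref{ass:sub}(b) can be dropped.

Let $f(x)=x^2$, $\Omega=[-10,10]$ and $x_0=-1$. Use the linear model that interpolates $f$ at $-1$ and $-1+h$, where $h>0$. Its slope is $g=h-2$, and its error at $-1+s$ is $s(s-h)$. Certify it on $\mathcal{B}(-1,\Delta)$ when both nodes lie in the ball and their Lagrange polynomials $s/h$ and $1-s/h$ are bounded by $2$ in absolute value there. This happens exactly when $h=\Delta$. The model is then fully linear with $\kappa_{ef}=2$ and $\kappa_{eg}=3$, and the gradient bound holds on the whole ball. Building or improving a model sets $h$ equal to the radius.

Take $\gdec=\omega=\frac12$, $\beta=8$, $\mu=9$, $\epsilon_{\mathrm{low}}=1$ and $\Delta_{\max}=8$, and let DS stop after one failed poll. Remove the cap from~\eqref{eq:crit} and start with $\Delta=h=2$, so that $g=0$.
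\begin{enumerate}
\item The criticality step stops at $r=h=1$, where $g=-1$. It sets $\Delta=4$.
\item The trial point $3$ is worse than $-1$, and the model is not certified. Model improvement sets $h=4$, so $g=2$.
\item The trial point $-5$ is worse than $-1$, and the model is certified. The iteration is unsuccessful, so $\Delta=2$. If DS is called, it polls $1$ and $-3$ and finds no decrease.
\item Rebuilding the model after DS, or one further model-improving iteration, restores $h=2$.
\end{enumerate}
This is the initial state. Assumptions~\ref{ass:smooth}--\ref{ass:sub} hold, yet $f'(x_k)=-2$ for all $k$.

With the cap restored, the same rules alternate forever between a criticality step, giving $(\Delta,h)=(2,1)$, and model improvement, giving $(\Delta,h)=(2,2)$. Only Assumption~\ref{ass:sub}(b) fails in this run, so it is needed as well. The framework of~\cite{CSV} avoids this second cycle by choosing the constants so that the output of the criticality step counts as fully linear on the new trust region.

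\section{Conclusion and future research}\label{sec:concl}

TR-DS converges because its radius tends to zero and always dominates a fixed multiple of the gradient norm. Model accuracy establishes this bound whenever the radius shrinks, and expansion preserves it in between.

It would be of interest to find a similar invariant for second-order stationarity. Another question is what replaces it for random models, where the radius can shrink while the model is inaccurate.

\end{document}
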